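# A Short Proof of Strong Convergence of a Viscosity Method for Split Equilibrium Problems and Nonexpansive Semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Rizvi's strong convergence theorem for a viscosity method in Hilbert spaces. The method seeks a common solution, assumed to exist, of a monotone split equilibrium problem and the fixed point problem of a nonexpansive semigroup. The proof rests on one recursion for the mean of two squared distances and needs no asymptotic regularity. It also shows that the three conditions on increments of the parameters can be deleted from the theorem, and that the range of the step size can be doubled.

**Keywords:** Split equilibrium problem; Nonexpansive semigroup; Viscosity method; Strong convergence.

## 1 Introduction

Throughout, $C$ and $Q$ are nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$. The equilibrium problem of Blum and Oettli [1] for a bifunction $F:C\times C\to\mathbb R$ asks for a point of
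$$EP(F)=\{x\in C: F(x,y)\ge0\ \text{ for all } y\in C\}.$$
Its split version, studied by Kazmi and Rizvi [2], couples bifunctions $F_1$ on $C\times C$ and $F_2$ on $Q\times Q$ through a bounded linear operator $A:H_1\to H_2$. The solution set is
$$\Gamma=\{p\in EP(F_1): Ap\in EP(F_2)\}.$$

A *nonexpansive semigroup* on $C$ is a family $S=\{T(s):s\ge0\}$ of nonexpansive self-maps of $C$ such that $T(0)=I$, $T(s+t)=T(s)T(t)$, and every orbit $s\mapsto T(s)x$ is continuous. Its common fixed points form a closed convex set $\mathrm{Fix}(S)$. The goal is to approximate a point of $\Omega=\mathrm{Fix}(S)\cap\Gamma$.

In 1997, Shimizu and Takahashi [3] approximated points of $\mathrm{Fix}(S)$ by an anchored iteration built on the time averages $\frac1{s_n}\int_0^{s_n}T(s)x_n\,ds$. Chen and Song [4] later replaced the anchor by a contraction. In 2010, Cianciaruso, Marino and Muglia [5] combined these averages with an equilibrium resolvent and with the general viscosity step of Marino and Xu [6]. For related schemes, see Wu and Cheng [7] and, in the split setting, Zhou and Zhao [8].

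In 2026, Rizvi [9, Theorem 3.1] stated a strong convergence theorem for the split form (3.1) of the method of [5]. His argument first compares consecutive averages, resolvents and iterates to obtain $\|x_{n+1}-x_n\|\to0$. It then treats several residuals in turn, and identifies weak cluster points by a uniform estimate from [3] and Opial's property. The first stage is the source of three conditions on increments of the parameters, and as written it needs more than they provide (Remark 3.2).

For other iterations there is a shorter route, associated with Maingé [10]. See Aoyama, Kimura and Kohsaka [11] and the concise recent treatment by Sulaver [12]. It uses the property that a step which barely reduces the distance to a solution barely moves the point. Time averages can fail to have this property (Remark 3.3), so these results do not apply directly.

We avoid the comparison of consecutive iterates altogether. The point $x_n$ is close to a time average because of the step that *produces* it. Its equilibrium residuals are controlled by the step that *leaves* it, from $x_n$ to the resolvent point $u_n$. If the error relative to the expected limit $z$ is measured by
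$$a_n=\tfrac12\big(\|x_n-z\|^2+\|u_n-z\|^2\big),$$
then one inequality gives both pieces of information at the same iterate, and one passage to a weak limit finishes the proof.

This choice of $a_n$ is our contribution. The other ingredients are known, and we credit and prove them where they occur. Beyond the existence of the resolvents, which is needed to state the method, we quote only textbook facts about Hilbert spaces and Banach's contraction principle.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence. The metric projection onto a nonempty closed convex set $K$ is characterized by
$$z=P_Kx\iff z\in K\ \text{ and }\ \langle x-z,w-z\rangle\le0\ \text{ for all }w\in K. \tag{2.1}$$

**Assumption 2.1** [1]. For all $x,y,v\in C$, the bifunction $F:C\times C\to\mathbb R$ satisfies:

1. $F(x,x)=0$;
2. $F(x,y)+F(y,x)\le0$;
3. $\limsup_{t\downarrow0}F(tv+(1-t)x,y)\le F(x,y)$;
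4. $F(x,\cdot)$ is convex and lower semicontinuous.

Under this assumption, for each $r>0$ and $x\in H_1$ there is exactly one $u\in C$ with $rF(u,y)+\langle y-u,u-x\rangle\ge0$ for all $y\in C$ [1, 13]. This defines the resolvent $T_r^Fx=u$. By condition 2,
$$rF(y,T_r^Fx)\le\langle x-T_r^Fx,\ T_r^Fx-y\rangle\qquad(y\in C). \tag{2.2}$$
The same definitions apply to bifunctions on $Q\subseteq H_2$.

The first lemma is Minty's argument in its usual form for bifunctions; compare [1, 13].

**Lemma 2.1.** *Let $F$ satisfy Assumption 2.1. Then:*

(a) *$EP(F)=\{w\in C:F(y,w)\le0\text{ for all }y\in C\}$, and this set is closed and convex.*

(b) *$\langle x-T_r^Fx,\,T_r^Fx-p\rangle\ge0$ for $x\in H_1$, $r>0$ and $p\in EP(F)$.*

(c) *If $y_n\rightharpoonup w$, $y_n-T_{r_n}^Fy_n\to0$ and $\liminf r_n>0$, then $w\in EP(F)$.*

*Proof.* In (a), the inclusion $\subseteq$ follows from condition 2. Conversely, let $w$ belong to the set on the right, let $y\in C$, and put $v_t=ty+(1-t)w$ for $0<t<1$. Then
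$$0=F(v_t,v_t)\le tF(v_t,y)+(1-t)F(v_t,w)\le tF(v_t,y),$$
so $F(w,y)\ge0$ by condition 3. The set is closed and convex by condition 4.

For (b), put $y=p$ in (2.2). In (c) we have $T_{r_n}^Fy_n\rightharpoonup w$, so $w\in C$. As $F(y,\cdot)$ is weakly lower semicontinuous, (2.2) gives $F(y,w)\le\liminf F(y,T_{r_n}^Fy_n)\le0$ for all $y\in C$. Now apply (a). ∎

The second lemma is the classical telescoping argument of nonlinear ergodic theory; compare [14].

**Lemma 2.2.** *Let $S$ be a nonexpansive semigroup on $C$ with $\mathrm{Fix}(S)\neq\emptyset$, let $\{u_n\}\subseteq C$ be bounded, and let $0<s_n\to\infty$. Then every weak cluster point $w$ of $t_n=\frac1{s_n}\int_0^{s_n}T(s)u_n\,ds$ lies in $\mathrm{Fix}(S)$.*

*Proof.* Since $C$ is closed and convex, $w\in C$. Fix $h\ge0$ and put $w'=T(h)w$. The function $\varphi(x)=\|x-w'\|^2-\|x-w\|^2$ is affine and continuous, so it commutes with averages and with weak limits. Since $\|T(s+h)u_n-w'\|\le\|T(s)u_n-w\|$,
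$$\varphi(t_n)\le\frac1{s_n}\int_0^{s_n}\!\big(\|T(s)u_n-w'\|^2-\|T(s+h)u_n-w'\|^2\big)\,ds\le\frac1{s_n}\int_0^h\|T(s)u_n-w'\|^2\,ds.$$
The right side tends to $0$, because $\|T(s)u_n-p\|\le\|u_n-p\|$ for $p\in\mathrm{Fix}(S)$. Hence $\|w-w'\|^2=\varphi(w)\le0$. ∎

## 3 Main Result

**Theorem 3.1.** *Let $A:H_1\to H_2$ be bounded and linear, let $F_1$ and $F_2$ satisfy Assumption 2.1 on $C$ and $Q$, and let $S$ be a nonexpansive semigroup on $C$ with $\Omega=\mathrm{Fix}(S)\cap\Gamma\ne\emptyset$. Let $C\subseteq D\subseteq H_1$, and let $f:D\to H_1$ be a contraction with constant $\alpha\in(0,1)$. Let $P$ be a bounded linear operator on $H_1$ with $\langle Px,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$, and let $0<\gamma<\bar\gamma/\alpha$. Suppose that $\{x_n\}\subseteq D$ and $\{u_n\}$ satisfy*
$$\begin{cases}u_n=T_{r_n}^{F_1}\big(x_n+\delta A^*(T_{r_n}^{F_2}-I)Ax_n\big),\\[4pt] x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nP)\dfrac1{s_n}\displaystyle\int_0^{s_n}T(s)u_n\,ds,\end{cases}\tag{3.1}$$
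*where $\delta,r_n,s_n>0$, $\alpha_n\in(0,1)$ and*
$$\delta\|A\|^2<2,\qquad\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\liminf_n r_n>0,\qquad s_n\to\infty.$$
*Then $\{x_n\}$ and $\{u_n\}$ converge strongly to the unique $z\in\Omega$ with $z=P_\Omega(I-P+\gamma f)z$.*

*Proof.* Fix $\mu\in(\gamma\alpha,\bar\gamma)$ and put $c=\mu-\gamma\alpha$. From $\|(I-\lambda P)x\|^2\le(1-2\lambda\bar\gamma+\lambda^2\|P\|^2)\|x\|^2$ we get $\|I-\lambda P\|\le1-\mu\lambda$ for all small $\lambda>0$. For such $\lambda$, the map $P_\Omega(I-\lambda P+\lambda\gamma f)$ is a contraction of the closed convex set $\Omega$, so it has a unique fixed point $z$. By (2.1), the fixed point equation for $z\in\Omega$ is equivalent to
$$\langle g,w-z\rangle\le0\quad\text{for all }w\in\Omega,\qquad\text{where } g=\gamma f(z)-Pz. \tag{3.2}$$
This condition does not involve $\lambda$, so $z$ is also the unique fixed point for $\lambda=1$.

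After discarding finitely many terms, we may assume that $\|I-\alpha_nP\|\le1-\mu\alpha_n$ and $\mu\alpha_n\le\frac12$ for all $n$. Let $t_n$ denote the time average in (3.1), so that $\|t_n-z\|\le\|u_n-z\|$. Put
$$a_n=\tfrac12\big(\|x_n-z\|^2+\|u_n-z\|^2\big),\qquad d_n=\tfrac12\big(\|x_n-z\|^2-\|u_n-z\|^2\big).$$

**Step 1: $d_n$ controls both equilibrium residuals.** Write $e_n=Ax_n-T_{r_n}^{F_2}Ax_n$ and $y_n=x_n-\delta A^*e_n$, so that $u_n=T_{r_n}^{F_1}y_n$. Lemma 2.1(b), applied to $F_1$ and to $F_2$, gives
$$\langle x_n-u_n,u_n-z\rangle\ge\delta\langle e_n,Au_n-Az\rangle,\qquad\langle e_n,Ax_n-Az\rangle\ge\|e_n\|^2.$$
With $\theta=\|A\|\sqrt{\delta/2}<1$, these inequalities and the arithmetic–geometric mean inequality yield
$$\begin{aligned}d_n&=\tfrac12\|x_n-u_n\|^2+\langle x_n-u_n,u_n-z\rangle\\&\ge\tfrac12\|x_n-u_n\|^2+\delta\|e_n\|^2-\delta\|A\|\,\|e_n\|\,\|x_n-u_n\|\\&\ge(1-\theta)\big(\tfrac12\|x_n-u_n\|^2+\delta\|e_n\|^2\big).\end{aligned}\tag{3.3}$$
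In particular, $\|u_n-z\|\le\sqrt{a_n}\le\|x_n-z\|$.

**Step 2: the recursion.** By (3.1),
$$x_{n+1}-z-\alpha_ng=(I-\alpha_nP)(t_n-z)+\alpha_n\gamma\big(f(x_n)-f(z)\big).$$
Therefore
$$\|x_{n+1}-z-\alpha_ng\|\le(1-\mu\alpha_n)\|u_n-z\|+\gamma\alpha\alpha_n\|x_n-z\|\le(1-c\alpha_n)\sqrt{a_n}. \tag{3.4}$$
The last inequality holds because the two weights add up to $1-c\alpha_n$, the larger weight multiplies the smaller distance, and the mean of the two distances is at most $\sqrt{a_n}$.

From (3.4) we get $\|x_{n+1}-z\|\le\max\{\|x_n-z\|,\|g\|/c\}$. Hence $\{x_n\}$, $\{u_n\}$, $\{t_n\}$ and $\{f(x_n)\}$ are bounded. Squaring (3.4) gives
$$\|x_{n+1}-z\|^2\le(1-c\alpha_n)a_n+2\alpha_n\langle g,x_{n+1}-z\rangle.$$
The left side equals $a_{n+1}+d_{n+1}$, so
$$a_{n+1}\le(1-c\alpha_n)a_n+\alpha_nb_{n+1},\qquad\text{where } b_n=2\langle g,x_n-z\rangle-\frac{d_n}{\alpha_{n-1}}. \tag{3.5}$$

**Step 3: $\limsup b_n\le0$.** Otherwise there are $\varepsilon>0$ and a subsequence along which $b_n\ge\varepsilon$ and $x_n\rightharpoonup w$ for some $w$. All limits in this step are taken along that subsequence.

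Since $b_n>0$, we have $d_n\le2\alpha_{n-1}\langle g,x_n-z\rangle\to0$. By (3.3), $e_n\to0$ and $x_n-u_n\to0$. Thus $y_n\rightharpoonup w$ and $y_n-u_n\to0$. Lemma 2.1(c), applied to $\{y_n\}$ and to $\{Ax_n\}$, gives $w\in\Gamma$. Moreover,
$$x_n-t_{n-1}=\alpha_{n-1}\big(\gamma f(x_{n-1})-Pt_{n-1}\big)\to0,$$
so $w\in\mathrm{Fix}(S)$ by Lemma 2.2. Now (3.2) gives the contradiction
$$\varepsilon\le\lim 2\langle g,x_n-z\rangle=2\langle g,w-z\rangle\le0.$$

**Step 4: convergence.** Let $\varepsilon>0$. For all large $n$ we have $b_{n+1}\le c\varepsilon$, and then (3.5) gives
$$a_{n+1}-\varepsilon\le(1-c\alpha_n)(a_n-\varepsilon).$$
Since $\sum\alpha_n=\infty$, the products of the factors $1-c\alpha_n$ tend to $0$, and so $\limsup a_n\le\varepsilon$. Hence $a_n\to0$, that is, $x_n\to z$ and $u_n\to z$. ∎

The use of $x_n-t_{n-1}\to0$ goes back to [3], and Step 4 is the proof of a standard lemma on sequences [15]. Placing the descent term, divided by the viscosity weight, inside $b_n$ is also a known device; see [12, Lemma 2.2]. There the inner product at $x_{n+1}$ is paired with the descent at $x_n$, so the two iterates must be shown to be close. In (3.5) both terms of $b_n$ refer to $x_n$.

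**Remark 3.1.** Theorem 3.1 contains [9, Theorem 3.1]. That statement has $f:C\to C$ and so presupposes that the iterates lie in $C$, which is our case $D=C$. With $D=H_1$ the iteration is defined for every starting point. The spectral radius of $A^*A$ is $\|A\|^2$, so the step size condition in [9] reads $\delta\|A\|^2<1$. We have not used the further hypotheses
$$\sum|\alpha_{n+1}-\alpha_n|<\infty,\qquad\sum|r_{n+1}-r_n|<\infty,\qquad\frac{|s_{n+1}-s_n|}{s_{n+1}}\to0 \tag{3.6}$$
made there. Nor have we used self-adjointness of $A$ or $P$, upper semicontinuity of $F_2$ beyond Assumption 2.1, or the bound $\bar\gamma/\alpha<\gamma+1/\alpha$.

**Remark 3.2.** In [9], the passage from (3.15) to (3.16) applies a lemma whose error term must be summable or $o(\alpha_n)$. The error term there contains a constant multiple of $|s_n-s_{n-1}|/s_n$. For the admissible choice $s_n=n+1$ and $\alpha_n=1/(n+2)$, this quotient equals $1/(n+1)$ and has neither property. The proof above covers such parameters too.

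**Remark 3.3.** Time averages can move a point far while almost preserving its distance to a fixed point. On the quadrant $C=\{\rho e^{i\psi}:\rho\ge0,\ 0\le\psi\le\pi/2\}$ of the Euclidean plane, let
$$T(s)(\rho e^{i\psi})=\rho e^{i\max\{\psi-s,\,0\}}.$$
This semigroup fixes $0$. It is nonexpansive, since it preserves moduli and does not increase angles between points. The averages $m_t=\frac1t\int_0^tT(s)i\,ds$ tend to $1$ as $t\to\infty$. Thus $|i|-|m_t|\to0$, while $|i-m_t|\to\sqrt2$.

Two special cases follow. The first is the method of [5], with no conditions on increments.

**Corollary 3.1.** *Let $F$ satisfy Assumption 2.1, and let $S$ be a nonexpansive semigroup on $C$ with $\Omega_0=\mathrm{Fix}(S)\cap EP(F)\ne\emptyset$. Let $D,f,P,\gamma,\alpha_n,r_n,s_n$ be as in Theorem 3.1. If $\{x_n\}\subseteq D$ satisfies*
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nP)\frac1{s_n}\int_0^{s_n}T(s)T_{r_n}^Fx_n\,ds,$$
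*then it converges strongly to the unique $z$ with $z=P_{\Omega_0}(I-P+\gamma f)z$.*

*Proof.* Apply Theorem 3.1 with $F_1=F$, $H_2=Q=\{0\}$, $A=0$ and $F_2=0$. ∎

**Corollary 3.2** (compare [3, 4]). *Let $S$ be a nonexpansive semigroup on $C$ with $\mathrm{Fix}(S)\ne\emptyset$, let $f:C\to C$ be a contraction, and let $\alpha_n,s_n$ be as in Theorem 3.1. For every $x_0\in C$, the iteration*
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\frac1{s_n}\int_0^{s_n}T(s)x_n\,ds$$
*converges strongly to the unique $z$ with $z=P_{\mathrm{Fix}(S)}f(z)$.*

*Proof.* The iterates stay in $C$ by convexity. Apply Corollary 3.1 with $F=0$, $D=C$, $P=I$ and $\gamma=r_n=1$. The resolvent is then $P_C$. ∎

## 4 Numerical Example

The following example can be computed by hand. Its parameters are excluded by the hypotheses of [9].

**Example 4.1.** Let $H_1=C=\mathbb R^4$, with coordinates $x^{(1)},\dots,x^{(4)}$, and let $H_2=Q=\mathbb R$. Set
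$$F_1(x,y)=x^{(1)}(y^{(1)}-x^{(1)}),\qquad F_2(\xi,\eta)=\xi(\eta-\xi),\qquad Ax=x^{(2)}.$$
Let $T(s)$ multiply the third coordinate by $e^{-s}$ and leave the others unchanged. Take $P=I$, $\gamma=1$ and $f\equiv x_0=(1,1,1,1)$. Then $\Omega$ is the fourth coordinate axis and $z=(0,0,0,1)$. Choose
$$\delta=\tfrac32,\qquad\alpha_n=\frac1{n+2},\qquad r_n=2+(-1)^n,\qquad s_n=(n+2)r_n.$$
Theorem 3.1 applies, although $\delta\|A\|^2>1$ and the last two conditions in (3.6) fail.

In coordinates, (3.1) becomes $(n+2)x_{n+1}^{(j)}=1+q_n^{(j)}(n+1)x_n^{(j)}$, where
$$q_n=\Big(\frac1{1+r_n},\ \ 1-\frac{3r_n}{2(1+r_n)},\ \ \frac{1-e^{-s_n}}{s_n},\ \ 1\Big).$$
For $j\le3$ we have $|q_n^{(j)}|\le\frac12$, so $(n+1)|x_n^{(j)}|\le2$ by induction. Also $x_n^{(4)}=1$ for all $n$. Hence $\|x_n-z\|\le2\sqrt3/(n+1)$.

## Conclusion

Measuring the error at $x_n$ and $u_n$ together reduces the convergence of (3.1) to the recursion (3.5) and a single weak limit argument. This proves the main theorem of [9] in full without asymptotic regularity, a comparison of resolvents with different parameters, the uniform estimate of [3], or Opial's property. The same proof removes the conditions (3.6) and allows every $\delta>0$ with $\delta\|A\|^2<2$.
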